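\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array,booktabs}
\usepackage[margin=2.6cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\lam}[2]{\lambda^{#1}_{#2}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Envy-free allocation via inconsistent reciprocal matrices]{Envy-free allocation via inconsistent reciprocal matrices: a Sperner-type theorem without transitivity and its converse}
\author{Claude}
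\date{Autonomous unpublished manuscript}

\begin{abstract}
Sperner-type proofs of envy-freeness ask each agent to name a best alternative at every allocation. An agent described by an inconsistent reciprocal pairwise-comparison matrix cannot always do so, and an envy-free allocation may then fail to exist. We determine exactly when this happens, for $n$ agents and $n$ alternatives. Call an allocation a \emph{deadlock} if any $k\ge1$ agents who have a best alternative there have more than $k$ best alternatives between them. For arbitrary closed preference sets in which a zero share is never best, we prove that there is an envy-free allocation or a deadlock. For arbitrary positive reciprocal matrices, exactly one of the two exists. In this matrix model the envy-free region is empty or a tropical polytope, and every tropical polytope occurs, up to repetition of coordinates. Existence is decidable in polynomial time on any fixed finite scale of rational judgments, and existence of a strictly envy-free allocation is decidable in polynomial time for all rational matrices. For all rational matrices the weak problem lies in $\mathrm{NP}\cap\mathrm{coNP}$, is at least as hard as mean-payoff games, and reduces to approximating the fixed point of one sup-norm contraction. It becomes NP-complete if one indifference boundary of one agent may have a bend.
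\end{abstract}

\maketitle

\section{Introduction}

Envy-freeness is defined through comparisons between two alternatives at a time: each agent compares what she receives with what somebody else receives. We consider $n$ agents, $n$ alternatives, and a budget divided among the alternatives according to a point of
\[
T=\{x\in\R^n_{\ge0}:x_1+\dots+x_n=1\}.
\]
The shares are benefits in the \emph{incentive model}, such as bonuses attached to positions, and costs in the \emph{disincentive model}, such as rents attached to rooms. An allocation is \emph{envy-free} if the alternatives can be assigned so that every agent weakly prefers her own to each of the others. It is \emph{strictly envy-free} if all these preferences are strict.

The definition does not require the comparisons to be transitive. The classical existence proofs \cite{Gale,Stromquist,Su,Woodall}, however, need each agent to have a best alternative at every allocation, since this is what labels a vertex in Sperner's lemma. Pairwise judgments elicited from people often lack this property. Calvo, Merch\'an, de Pereda and Rodrigo \cite{CMPR} describe agent $i$ by a reciprocal matrix whose entry $\lam{i}{jk}$ is the ratio $x_j/x_k$ at which she is indifferent between $j$ and $k$. They determine the envy-free region for three agents with multiplicatively consistent matrices, and they put inconsistent matrices first among the problems left open. An inconsistent agent has a \emph{gap}, a part of $T$ on which every alternative is beaten by another. No label is available there, and envy-free allocations can disappear altogether.

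We solve this problem for every $n$, with no bound on the inconsistency.

Call an alternative a \emph{favourite} of an agent at $x$ if she weakly prefers it to all others, and call her \emph{decided} at $x$ if she has a favourite. An allocation is a \emph{deadlock} if every nonempty group of decided agents has more favourites than members. Our main results, stated for the incentive model, are as follows.

\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Suppose only that the set on which a given alternative is a favourite of a given agent is closed, and that a zero share is never a favourite. Then there is an envy-free allocation or a deadlock (Theorem~\ref{thm:general}). This contains the Stromquist--Woodall--Su theorem and its version with a secretive agent.
\item For arbitrary positive reciprocal matrices the converse holds: an envy-free allocation exists if and only if there is no deadlock. A strictly envy-free allocation exists if and only if, at every allocation, \emph{at least one} agent strictly prefers some alternative to all others (Theorem~\ref{thm:main}).
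\item For such matrices the envy-free region is empty or a tropical polytope. In the second case it is contractible, although it need not be convex. Every tropical polytope is an envy-free region after repetition of coordinates (Theorems~\ref{thm:main} and~\ref{thm:universal}).
\item For rational matrices, strict envy-freeness is decidable in polynomial time. So is weak envy-freeness on any fixed finite scale, such as Saaty's. For unrestricted rational entries the weak problem is in $\mathrm{NP}\cap\mathrm{coNP}$ and lies, under polynomial reductions, between mean-payoff games and sup-norm contraction. With a single bent indifference boundary it is NP-complete (Theorem~\ref{thm:comp}).
\end{enumerate}

By (ii), the agents' answers at one allocation can prove that all allocations fail, under all $n!$ assignments. Statement (i) allows curved and even nonmonotone boundaries. The converse and the algorithms use the constancy of the thresholds, and the last statement of (iv) shows that the algorithms cannot do without it unless $\mathrm{P}=\mathrm{NP}$.

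Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} proves the existence criterion and the structure of the solution region. Section~\ref{sec:deg} identifies the shapes produced by ties. Section~\ref{sec:comp} contains the algorithms, the hardness results and two worked examples. Section~\ref{sec:concl} concludes.

\section{Related literature}\label{sec:lit}

\subsection{Fair division and covering theorems}
Envy-free existence on a simplex is due to Stromquist \cite{Stromquist} and Woodall \cite{Woodall}. Gale \cite{Gale} formulated it as a coloured version of the Knaster--Kuratowski--Mazurkiewicz (KKM) theorem \cite{KKM}, and Su \cite{Su} derived it from Sperner's lemma. The preferences of one agent may remain secret \cite{Asada,FHM,Woodall}. Sober\'on \cite{Soberon} lets agents abstain at some points, provided that there are more agents than alternatives and at least $n$ of them answer at each point. Theorem~\ref{thm:general} needs no lower bound of this kind, so it applies when the two numbers are equal. Equilibrium theory without transitivity \cite{ShaferSonnenschein} relies on convex choice sets, which are not available for indivisible alternatives.

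For transitive preferences that are monotone in money, equilibrium prices form a lattice \cite{DemangeGale,ShapleyShubik}. We show that, for reciprocal matrices, one of the two lattice operations survives the loss of transitivity. Nonlinear transitive preferences are treated algorithmically in \cite{ABR} and, with polynomially many exact queries, in \cite[Appendix~E]{Aziz}. These works assume that every agent has a utility function.

\subsection{Pairwise comparisons and popular assignments}
Reciprocal matrices and the scale $\{1/9,\dots,1/2,1,2,\dots,9\}$ come from Saaty \cite{Saaty}. Their use as indifference thresholds on $T$ is taken from \cite{CMPR}. It is customary to replace an inconsistent matrix by a nearby consistent one, but an allocation that is envy-free for the repaired judgments may violate the stated ones. Here the judgments are left as they are.

The closest algorithmic work concerns \emph{popular assignments}, those that lose no majority vote to another assignment. By Proposition~\ref{prop:Phi} below, they correspond to thresholds in $\{1/2,1,2\}$. Kavitha, Kir\'aly, Matuschke, Schlotter and Schmidt-Kraepelin \cite{KKMSS} decide their existence in polynomial time when preferences are partial orders. The procedure in Proposition~\ref{prop:ascending} follows their method of raising the levels of unmatched objects. Lemma~\ref{lem:touch} is related to their invariant and to the decomposition lemma of \cite{DemangeGale}. The linear program in Proposition~\ref{prop:strict} adapts the method of \cite{BrandtBullinger,KMN}.

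\subsection{Tropical convexity and games}
We use tropical polytopes in the sense of Develin and Sturmfels \cite{DevelinSturmfels}. The equivalence between tropical linear feasibility and mean-payoff games is established in \cite{AGG,AtseriasManeva,MSS}. For fixed points of sup-norm contractions, a quasipolynomial algorithm appears in \cite{SoleymaniFarina}, and a polynomial-time algorithm due to OpenAI is reported in \cite{Lp}. None of our proofs depends on these two results.

\section{Model formulation}\label{sec:model}

\subsection{Reciprocal thresholds and favourites}
Agents and alternatives are indexed by $[n]=\{1,\dots,n\}$, where $n\ge2$. We write $T^\circ$ for the set of positive points of $T$, and $\one=(1,\dots,1)$. Inequalities between vectors and the minimum $x\wedge y$ are coordinatewise.

Agent $i$ has a positive matrix $(\lam{i}{jk})$ with $\lam{i}{kj}=1/\lam{i}{jk}$. The $n$ matrices form a \emph{profile}. A matrix is \emph{consistent} if $\lam{i}{jk}\lam{i}{kl}=\lam{i}{jl}$ for all $j,k,l$; this is not assumed. In the incentive model, agent $i$ weakly prefers $j$ to $k$ at $x$ if $x_j\ge\lam{i}{jk}x_k$, and strictly prefers it if the inequality is strict. Her set of favourites is
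\begin{equation}\label{eq:D}
D_i(x)=\{j: x_j\ge\lam{i}{jk}x_k\ \text{for all }k\}.
\end{equation}
A favourite $j$ is \emph{strict} if all the inequalities with $k\ne j$ are strict. For a set $A$ of agents, put $D_A(x)=\bigcup_{i\in A}D_i(x)$.

\begin{definition}\label{def:deadlock}
Agent $i$ is \emph{decided} at $x$ if $D_i(x)\neq\emptyset$. The allocation $x$ is a \emph{deadlock} if
\[
|D_A(x)|>|A|\quad\text{for every nonempty set $A$ of agents decided at $x$}.
\]
This includes the case in which no agent is decided.
\end{definition}

For $n=3$ there are three kinds of deadlock. All agents may be undecided. Two may be undecided while the third has several favourites. Finally, one may be undecided while the other two have at least two favourites each and three together.

\subsection{Solution regions}
An \emph{assignment} is a bijection $\pi$ from agents to alternatives.

\begin{definition}
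Let $\Ex_\pi=\{x\in T:\pi(i)\in D_i(x)\text{ for all }i\}$, and let $\Sp_\pi$ be the subset on which every $\pi(i)$ is a strict favourite of $i$. The envy-free and strictly envy-free regions are $\Ex=\bigcup_\pi\Ex_\pi$ and $\Sp=\bigcup_\pi\Sp_\pi$.
\end{definition}

If $B$ is the largest threshold, every $x\in\Ex$ satisfies $x_j\ge x_k/B$ for all $j,k$. Hence $\Ex$ is a compact subset of $T^\circ$. All the notions above are invariant under scaling of $x$, so we also apply them to arbitrary positive vectors. \emph{Normalizing} a vector means dividing it by the sum of its coordinates.

\begin{definition}
The \emph{tropical polytope} generated by positive vectors $v^1,\dots,v^m$ is the set of normalizations of the vectors $c_1v^1\wedge\dots\wedge c_mv^m$ with $c_1,\dots,c_m>0$.
\end{definition}

\begin{remark}\label{rem:dis}
In the disincentive model, $j$ is weakly preferred to $k$ if $x_j\le\lam{i}{jk}x_k$, and envy-free allocations again lie in $T^\circ$. Replacing every $x_j$ by $1/x_j$ and transposing the matrices turns this model into the incentive model. Our results on reciprocal matrices therefore transfer through this substitution, which exchanges coordinatewise minima and maxima. From now on we work in the incentive model.
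\end{remark}

\section{Exact characterization of the solution region}\label{sec:main}

\subsection{Existence without transitivity}
The first result does not involve matrices. We use the following form of the KKM theorem \cite{KKM}, obtained from the usual one by shrinking the open cover to a closed cover.

\begin{lemma}[KKM]\label{lem:KKM}
Let $U_1,\dots,U_n$ be relatively open sets covering $T$, with $x_j>0$ for every $x\in U_j$. Then they have a common point.
\end{lemma}

\begin{theorem}\label{thm:general}
Consider any finite number of agents, and arbitrary sets $D_i(x)\subseteq[n]$, possibly empty, for $x\in T$. Assume that each set $\{x\in T:j\in D_i(x)\}$ is closed and contains no point with $x_j=0$. If $T$ contains no deadlock, then there are $x\in T$ and distinct agents $i_1,\dots,i_n$ with $j\in D_{i_j}(x)$ for all $j$.
\end{theorem}

\begin{proof}
\emph{Local assignments.} Fix $x\in T$. Since $x$ is not a deadlock, there is an inclusion-minimal nonempty set $A$ of decided agents with $|D_A(x)|\le|A|$. Every nonempty proper subset $A'$ satisfies $|D_{A'}(x)|>|A'|$. Moreover $|D_A(x)|\ge|A|$: this is clear if $|A|=1$, and otherwise follows by deleting one agent from $A$. By Hall's theorem, the nonempty set $S_x=D_A(x)$ admits a bijection $\alpha_x:S_x\to A$ such that
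\begin{equation}\label{eq:local}
j\in D_{\alpha_x(j)}(x)\subseteq S_x\qquad(j\in S_x).
\end{equation}

\emph{A cover.} Fix $\varepsilon>0$ and use the sup norm. By closedness we can choose $0<r(x)<\varepsilon$, with $r(x)<x_j$ for all $j\in S_x$, so that
\begin{equation}\label{eq:usc}
D_i(y)\subseteq D_i(x)\quad\text{for all $i$ and all $y\in T$ with }\|y-x\|<2r(x).
\end{equation}
Let $U_j$ be the union of the open balls in $T$ with centre $x$ and radius $r(x)$, over all $x$ with $j\in S_x$. Lemma~\ref{lem:KKM} gives a point $y$ common to all $U_j$. Hence there are $p^1,\dots,p^n\in T$ with
\[
\|y-p^t\|<r(p^t)\ \text{ for all }t,\qquad S_{p^1}\cup\dots\cup S_{p^n}=[n].
\]
Number these points so that $r(p^1)\ge\dots\ge r(p^n)$.

\emph{Gluing the local assignments.} For each alternative $j$, let $t(j)$ be the first index $t$ with $j\in S_{p^t}$, and give $j$ to the agent $\alpha_{p^{t(j)}}(j)$. Suppose that one agent $i$ receives two alternatives $j\ne k$. Each $\alpha_{p^t}$ is injective, so we may assume $s=t(j)<t(k)=t$. Then $\|p^t-p^s\|<2r(p^s)$, and \eqref{eq:local} and \eqref{eq:usc} give
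\[
k\in D_i(p^t)\subseteq D_i(p^s)\subseteq S_{p^s}.
\]
This contradicts $t(k)>s$. Thus the alternatives go to distinct agents, and each is a favourite of its recipient at some point within $\varepsilon$ of $y$.

Let $\varepsilon\to0$ along a sequence on which the recipients do not change and $y$ converges. By closedness, the limit has the required property.
\end{proof}

\begin{remark}
A point at which $n$ agents are decided is never a deadlock. Under our boundary condition, Theorem~\ref{thm:general} therefore gives the theorems of \cite{Stromquist,Su,Woodall} and \cite{Soberon}. With only $n-1$ agents, all decided everywhere, the conclusion is impossible, so a deadlock exists. By Hall's theorem, these agents can then receive distinct favourites whichever alternative is removed. This is the secretive-agent theorem \cite{Asada,Woodall}.
\end{remark}

\subsection{Self-contained sets and the converse}
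We return to $n$ agents with favourites given by \eqref{eq:D}.

\begin{definition}
A set $S\subseteq[n]$ is \emph{self-contained} at a positive vector $x$ if its alternatives can be given to distinct agents so that each recipient gets a favourite and strictly prefers it to every alternative outside $S$.
\end{definition}

The empty set is self-contained, and $[n]$ is self-contained exactly when $x$ is envy-free. All favourites of the recipients of a self-contained set lie in that set.

\begin{lemma}\label{lem:touch}
Let $x,y$ be positive vectors, and let $J$ be the set of indices $k$ maximizing $y_k/x_k$.
\begin{enumerate}[label=(\roman*)]
\item If $S$ is self-contained at $x$, then $S\cap J$ is self-contained at $y$.
\item If $S$ and $S'$ are self-contained at $x$, so is $S\cup S'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Rescale $y$ so that $y\le x$, with equality exactly on $J$. If $j\in S\cap J$ is given to agent $i$, then for all $k$
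\[
y_j=x_j\ge\lam{i}{jk}x_k\ge\lam{i}{jk}y_k.
\]
The first inequality is strict for $k\notin S$, and the second is strict for $k\notin J$.

(ii) Keep the recipients of $S$, and give each alternative of $S'\setminus S$ to its recipient for $S'$. Each agent of the second group has a favourite outside $S$, so she is not in the first group.
\end{proof}

By (ii) there is a largest self-contained set at $x$, which we denote by $K(x)$.

\begin{proposition}\label{prop:exist}
We have $\Ex\ne\emptyset$ if and only if $T^\circ$ contains no deadlock. We have $\Sp\neq\emptyset$ if and only if at every point of $T^\circ$ some agent has a strict favourite.
\end{proposition}

\begin{proof}
Let $x\in\Ex$ and $y\in T^\circ$, and let $J$ be as in Lemma~\ref{lem:touch}. Then $J$ is nonempty and self-contained at $y$. Its $|J|$ recipients are decided and have all their favourites in $J$, so $y$ is not a deadlock. If $x\in\Sp$, the inequalities displayed in the proof of the lemma show that each $j\in J$ is a strict favourite of its recipient at $y$.

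For the converses, note that replacing the zero coordinates of a point of $T$ by sufficiently small positive numbers changes neither the favourites nor the strict favourites. Each of the two conditions therefore holds on $T$ once it holds on $T^\circ$. The first converse is now Theorem~\ref{thm:general}. For the second, let $U_j$ be the set on which $j$ is a strict favourite of some agent. By Lemma~\ref{lem:KKM} these sets have a common point. An agent has at most one strict favourite, so this point lies in $\Sp$.
\end{proof}

\subsection{Assignment-score characterization}
Without consistency, the assignment score of \cite{CMPR} is replaced by a reciprocal matrix indexed by assignments:
\[
\Phi(\pi,\sigma)=\prod_{i=1}^n\lam{i}{\pi(i)\sigma(i)},\qquad \Phi(\sigma,\pi)=\frac1{\Phi(\pi,\sigma)}.
\]
For consistent matrices this is the quotient of the scores of $\pi$ and $\sigma$. The next proof is the standard envy-graph argument \cite{Aragones}.

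\begin{proposition}\label{prop:Phi}
We have $\Ex_\pi\ne\emptyset$ if and only if $\Phi(\pi,\sigma)\le1$ for all $\sigma$, and $\Sp_\pi\ne\emptyset$ if and only if $\Phi(\pi,\sigma)<1$ for all $\sigma\ne\pi$. If $\Ex_\pi\neq\emptyset$, there is a least vector $\ell^\pi\ge\one$ that is envy-free for $\pi$, and each of its coordinates is a product of at most $n-1$ thresholds.
\end{proposition}

\begin{proof}
Give the arc $j\to k$ the weight $c_{jk}=\lam{\pi^{-1}(j)}{jk}$. Envy-freeness for $\pi$ means $x_j\ge c_{jk}x_k$ for all $j\neq k$. The number $\Phi(\pi,\sigma)$ is the product of the weights along the cycles of $\sigma\pi^{-1}$. The two conditions on $\Phi$ therefore say that all simple cycles have product at most $1$, respectively less than $1$. Multiplying the inequalities along a cycle shows that they are necessary.

If all cycle products are at most $1$, let $\ell^\pi_j$ be the largest product along a walk starting at $j$, the empty walk having product $1$. The maximum is attained on a simple path. The vector $\ell^\pi$ solves the system and lies below every solution $x\ge\one$. In the strict case, apply this construction to the weights $(1+\varepsilon)c_{jk}$ for small $\varepsilon>0$.
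\end{proof}

\subsection{Shape of the solution region}

\begin{proposition}\label{prop:trop}
If $x$ and $x'$ are envy-free vectors, possibly for different assignments, then so is $x\wedge x'$. If $\Ex\ne\emptyset$, then $\Ex$ is a tropical polytope, and there is a least envy-free vector $x^*\ge\one$.
\end{proposition}

\begin{proof}
Put $y=x\wedge x'$. By Lemma~\ref{lem:touch}(i), the sets $\{j:y_j=x_j\}$ and $\{j:y_j=x'_j\}$ are self-contained at $y$. Their union is $[n]$, so $y$ is envy-free by Lemma~\ref{lem:touch}(ii). In particular, the minimum $x^*$ of the finitely many vectors $\ell^\pi$ is the least envy-free vector above $\one$.

Let $\Ex_\pi\ne\emptyset$. The vectors that are envy-free for $\pi$ and have $j$th coordinate $1$ form a compact set closed under coordinatewise maxima. This set has a greatest element $g^{\pi,j}$. Every $x\in\Ex_\pi$ satisfies $x\le x_jg^{\pi,j}$, with equality in coordinate $j$, so $x=\bigwedge_jx_jg^{\pi,j}$. Thus $\Ex$ lies in the tropical polytope generated by all the $g^{\pi,j}$. The reverse inclusion follows from closure under minima and scaling.
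\end{proof}

Note that $x^*=\ell^\pi$ for any assignment $\pi$ supporting $x^*$.

\begin{theorem}\label{thm:main}
Consider $n$ agents with arbitrary positive reciprocal $n\times n$ matrices in the incentive model.
\begin{enumerate}[label=(\roman*)]
\item Either $\Ex\neq\emptyset$ or $T^\circ$ contains a deadlock, but not both.
\item If $\Ex\ne\emptyset$, then $\Ex$ is a contractible tropical polytope in $T^\circ$. The normalization of $x^*$ is its unique point maximizing the smallest share.
\item $\Sp\ne\emptyset$ if and only if at every point of $T^\circ$ some agent has a strict favourite. In that case only one assignment supports envy-free allocations, $\Sp$ is convex, and $\Ex=\overline{\Sp}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (i) and the equivalence in (iii) are Proposition~\ref{prop:exist}. If $\Sp_\pi\ne\emptyset$, then $\Phi(\sigma,\pi)>1$ for every $\sigma\neq\pi$, so $\Ex_\sigma=\emptyset$ by Proposition~\ref{prop:Phi}. Hence $\Ex=\Ex_\pi$, which is the closure of the convex set $\Sp_\pi$.

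By Proposition~\ref{prop:trop}, a nonempty $\Ex$ is a tropical polytope. Fix $p\in\Ex$. Normalizing $\frac{x}{1-t}\wedge\frac pt$ for $0\le t\le1$, with $1/0=\infty$, contracts $\Ex$ to $p$. Finally, if $x\in\Ex$ has smallest share $\mu$, then $x/\mu\ge x^*$. So $\mu\le1/\sum_jx^*_j$, with equality exactly for the normalization of $x^*$.
\end{proof}

We call the normalization of $x^*$ the \emph{maximin allocation}.

\section{Degenerate configurations}\label{sec:deg}

If two assignments both support envy-free allocations, then $\Phi(\pi,\sigma)=1$. Such ties cannot be ignored when judgments come from a discrete scale. For three consistent agents they produce a segment or a point \cite{CMPR}. We now show that, in general, they produce every shape allowed by Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:real}
Let $(d-1)m\ge3$ and $B>1$. Let $c_{jtk}\ge1/B$ be given for $t\in[m]$ and distinct $j,k\in[d]$. There is a profile with $dm$ agents and alternatives $(j,t)\in[d]\times[m]$ whose envy-free vectors are exactly those of the form $x_{(j,t)}=\xi_j$, where $\xi$ is a positive solution of
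\begin{equation}\label{eq:system}
\xi_j\ge\min_{t\in[m]}\ \max_{k\ne j}\ c_{jtk}\,\xi_k\qquad(j\in[d]).
\end{equation}
Its thresholds are among $1$, $B^{\pm1}$, $B^{\pm2}$ and the $c_{jtk}^{\pm1}$.
\end{lemma}

\begin{proof}
Block $j$ consists of the alternatives $(j,1),\dots,(j,m)$. It has $m$ \emph{native} agents, one of whom is its \emph{leader}. The matrix of a native of block $j$ is determined by reciprocity and the following rules.
\begin{itemize}[leftmargin=1.6em]
\item Thresholds within block $j$ equal $1$.
\item For $k\ne j$, the threshold of $(j,t)$ against $(k,s)$ is $c_{jtk}$ for the leader and $1/B$ for the other natives.
\item The alternatives outside block $j$, of which there are at least three, are arranged in a directed cycle. Each has threshold $B^2$ against its successor. Nonconsecutive pairs have threshold $1$.
\end{itemize}

Let $x$ be envy-free. An agent assigned outside her block needs a share at least $B^2$ times another share. A smallest share is therefore held by a native. Her inequalities show that no ratio of two shares exceeds $B$. Consequently nobody is assigned outside her block. The first rule then forces all shares in block $j$ to have a common value $\xi_j$, and the leader's inequalities give \eqref{eq:system}.

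Conversely, let $\xi$ solve \eqref{eq:system}. Give the leader of block $j$ an alternative $(j,t)$ attaining the minimum, and distribute the rest of the block among the other natives. They have no envy, since \eqref{eq:system} implies $\xi_j\ge\xi_k/B$ for all $k$.
\end{proof}

\begin{theorem}\label{thm:universal}
Let $P$ be a tropical polytope with $d\ge2$ coordinates and $m\ge3$ generators, repetitions allowed. There is a profile with $dm$ agents and alternatives such that
\[
\Ex=\{(\xi_j/m)_{(j,t)\in[d]\times[m]}:\xi\in P\}.
\]
In particular, $\Ex$ is linearly isomorphic to $P$.
\end{theorem}

\begin{proof}
Let $v^1,\dots,v^m$ generate $P$. We claim that a normalized positive vector $\xi$ lies in $P$ if and only if every $j$ maximizes $\xi_k/v^t_k$ over $k$ for some $t$. If $\xi=\bigwedge_tc_tv^t$, take a $t$ attaining the minimum in coordinate $j$. For the converse, take $c_t=\max_k\xi_k/v^t_k$. The condition in the claim is \eqref{eq:system} with $c_{jtk}=v^t_j/v^t_k$, so Lemma~\ref{lem:real} applies with $B$ large enough.
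\end{proof}

\section{Computation and worked examples}\label{sec:comp}

Thresholds in the input are rational numbers written in binary.

\subsection{Judgments on a finite scale}

\begin{lemma}\label{lem:K}
Given the pairwise comparisons of all agents at $x$, the set $K(x)$ can be computed with at most $n+1$ maximum bipartite matchings.
\end{lemma}

\begin{proof}
Start with $S=[n]$. Join agent $i$ to $j\in S$ if $j$ is a favourite that she strictly prefers to every alternative outside $S$. Compute a maximum matching $M$. If $M$ covers $S$, stop. Otherwise delete an uncovered alternative from $S$ and repeat. The final set is self-contained, so it suffices to show that $K(x)\subseteq S$ throughout.

Suppose this holds at the start of a step. The pairs witnessing that $K(x)$ is self-contained are then edges, and the agents in these pairs have no neighbour outside $K(x)$. Replace the edges of $M$ that meet $K(x)$ by these pairs. The result is a matching, and it would be larger than $M$ if $M$ missed an element of $K(x)$. Hence no element of $K(x)$ is deleted.
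\end{proof}

\begin{proposition}\label{prop:ascending}
Let $V$ be the set of products of at most $n-1$ thresholds. With at most $n|V|$ evaluations of $K$, one can find $x^*$ or establish that $\Ex=\emptyset$.
\end{proposition}

\begin{proof}
Start at $x=\one$. While $K(x)\neq[n]$, choose $j\notin K(x)$ and raise $x_j$ to the next larger element of $V$. If there is no such element, report that $\Ex=\emptyset$. When $\Ex$ is empty, the procedure can only end in this way.

Suppose that $x^*$ exists. It lies in $V^n$ by Proposition~\ref{prop:Phi}. If $x\le x^*$ and $x_j=x^*_j$, then $j\in K(x)$ by Lemma~\ref{lem:touch}(i). Only coordinates strictly below those of $x^*$ are therefore raised, and $x\le x^*$ is preserved. The procedure stops at an envy-free vector between $\one$ and $x^*$, which must be $x^*$.
\end{proof}

If the thresholds take $s$ values, then $|V|\le n^s$. On Saaty's scale the elements of $V$ are products of powers of $2,3,5,7$ with exponents $O(n)$, so $O(n^5)$ evaluations suffice.

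\subsection{Arbitrary rational judgments}
In general $V$ can be exponentially large. We first pass to integer logarithms in a way that preserves ties.

\begin{lemma}\label{lem:log}
One can compute in polynomial time integers $a^i_{jk}=-a^i_{kj}$ with the following property. A product of at most $2n$ thresholds is less than, equal to or greater than $1$ according as the corresponding sum of integers is negative, zero or positive.
\end{lemma}

\begin{proof}
Let all numerators and denominators be less than $2^L$. Factor refinement \cite{BDS} finds, in polynomial time, pairwise coprime integers $b_t>1$ such that each numerator and denominator is a product of their powers. Put $N=8nL\,2^{2nL}$, and choose integers $\beta_t$ with $|\beta_t-N\ln b_t|\le1$. To $\lambda=\prod_tb_t^{e_t}$ assign $a=\sum_te_t\beta_t$. This is a group homomorphism, so products equal to $1$ give sum $0$.

For each threshold, $|a-N\ln\lambda|\le\sum_t|e_t|\le2L$. A product of at most $2n$ thresholds that differs from $1$ has a logarithm of absolute value at least $2^{-2nL}$. After multiplication by $N$, this exceeds the total error, which is at most $4nL$.
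\end{proof}

By Proposition~\ref{prop:Phi}, the profiles $(\lam{i}{jk})$ and $(e^{a^i_{jk}})$ have the same supporting assignments, in both the weak and the strict sense. The coordinates of the vectors $\ell^\pi$ also compare in the same way. An assignment $\pi$ supporting the least envy-free vector of the second profile therefore gives $x^*=\ell^\pi$ for the first, and $\ell^\pi$ is found by a longest-path computation.

In the rest of this subsection we work with the second profile, in the coordinates $z_j=\ln x_j$. Agent $i$ weakly prefers $j$ to $k$ if $z_j\ge z_k+a^i_{jk}$. We write $K(z)$ for $K(x)$, and let $W\ge1$ be an integer bounding all $|a^i_{jk}|$.

\begin{proposition}\label{prop:strict}
One can find a point of $\Sp$, or establish that $\Sp=\emptyset$, in polynomial time.
\end{proposition}

\begin{proof}
Consider the following linear system in a doubly stochastic matrix $Y$ and vectors $u,z$:
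\[
\sum_jY_{ij}a^i_{jk}+z_k\le u_i\quad(i,k\in[n]),\qquad\sum_iu_i\le\sum_kz_k.
\]
Suppose $\Sp_\pi\neq\emptyset$. The permutation matrix of $\pi$, an envy-free $z$ and $u_i=z_{\pi(i)}$ form a solution. For any solution, adding the inequalities with $k=\pi(i)$ gives $\sum_{i,j}Y_{ij}a^i_{j\pi(i)}\le0$. This linear function of $Y$ vanishes at the matrix of $\pi$ and, by Proposition~\ref{prop:Phi}, is positive at every other permutation matrix. By Birkhoff's theorem, $Y$ is the matrix of $\pi$.

Solving the system thus leaves at most one candidate assignment. Its strict inequalities in the original variables $x$ are then solved by linear programming.
\end{proof}

The \emph{sup-norm contraction problem} is the following. Given evaluation access to a self-map of $[0,1]^n$ with Lipschitz constant $1-\delta$ in the sup norm, find a point of the cube within $\varepsilon$ of its fixed point. Its size is $n+\log(1/\delta)+\log(1/\varepsilon)$.

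\begin{proposition}\label{prop:contraction}
Finding $x^*$, or establishing that $\Ex=\emptyset$, reduces in polynomial time to one sup-norm contraction problem of polynomial size, whose map can be evaluated in polynomial time.
\end{proposition}

\begin{proof}
\emph{A nonexpansive map.} With ceilings taken coordinatewise, let
\[
Q_j=\{z\in\R^n: j\in K(\lceil z-z_j\one\rceil)\}.
\]
This set is invariant under addition of multiples of $\one$. By Lemma~\ref{lem:touch}(i), a point stays in $Q_j$ when $z_j$ is raised or other coordinates are lowered. Since $\lceil z_k\rceil-\lceil z_j\rceil\le\lceil z_k-z_j\rceil$, with equality for $k=j$, the same lemma gives
\begin{equation}\label{eq:round}
z\in Q_j\ \Longrightarrow\ j\in K(\lceil z\rceil).
\end{equation}

Let $F_j(z)$ be the least $t$ such that replacing $z_j$ by $t$ gives a point of $Q_j$. To see that it exists, put $h=\max_{k\ne j}z_k$. For $t\ge h+W+1$, alternative $j$ is a strict favourite of every agent at the rounded vector. For $t<h-W$, it is nobody's favourite. The numbers $\lceil z_k-t\rceil$ are right-continuous in $t$ and jump only when $t\in z_k+\Z$. Hence the minimum is attained, and Lemma~\ref{lem:K} finds it in polynomial time by a binary search in each of these $n-1$ progressions.

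The map $F$ is order-preserving and satisfies $F(z+c\one)=F(z)+c\one$. It is therefore nonexpansive in the sup norm.

\emph{Discounting.} Put $\eta=1/(3n+6)$ and $\delta=\eta/(W+1)$. On $[0,W+1]^n$ define
\[
G_j(z)=\min\{W+1,\ \max\{0,(1-\delta)F_j(z)\}\}.
\]
This is an order-preserving contraction with factor $1-\delta$. Let $u$ be its fixed point. After rescaling the cube, one contraction problem gives $y\ge0$ with $\|y-u\|\le\eta$. We test the $n+1$ vectors
\[
w^\theta=\lceil y-\theta\one\rceil,\qquad\theta\in\Big\{\tfrac1{n+2},\tfrac2{n+2},\dots,\tfrac{n+1}{n+2}\Big\},
\]
for envy-freeness. If $\Ex=\emptyset$, none passes. Assume now that $\Ex\ne\emptyset$, and let $z^*$ be the least envy-free vector with $z^*\ge0$. We show that some $w^\theta$ passes, and that any $w^\theta$ that passes equals $z^*$.

\emph{Rounding.} The vector $z^*$ is integral by Proposition~\ref{prop:Phi}. Its least coordinate is $0$, so $z^*\le W\one$. It lies in every $Q_j$, whence $G(z^*)\le z^*$. Iterating $G$ gives $u\le z^*$. The upper truncation is therefore inactive at $u$, and
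\[
F(u)\le\frac{u}{1-\delta}\le u+\eta\one,\qquad\text{so}\qquad F(y)\le y+3\eta\one.
\]
Thus $y+3\eta e_j\in Q_j$ for all $j$, where $e_j$ is the $j$th unit vector.

For fixed $j$, the $n+1$ intervals $[y_j-\theta,\,y_j-\theta+3\eta)$ are disjoint and lie in an interval of length less than $1$. At most one of them contains an integer. Some $\theta$ therefore satisfies $\lceil y_j+3\eta-\theta\rceil=\lceil y_j-\theta\rceil$ for all $j$. Applying \eqref{eq:round} to $y+3\eta e_j-\theta\one$ gives $j\in K(w^\theta)$ for all $j$, so $w^\theta$ is envy-free.

Finally, every $\theta$ on the list satisfies $\eta\le\theta<1$, so $0\le w^\theta\le z^*$. An envy-free $w^\theta$ must therefore equal $z^*$.
\end{proof}

\subsection{Hardness and bent boundaries}
We use the following known fact \cite{AtseriasManeva,MSS}. Deciding the winner of a mean-payoff game reduces in polynomial time to deciding whether a finite system of constraints
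\begin{equation}\label{eq:atom}
z_p\ge\min\{z_q,z_r\}+c,
\end{equation}
with integers $c$ written in binary, has a real solution. Up to a change of sign, this is the max-atom problem.

\begin{proposition}\label{prop:mpg}
Deciding mean-payoff games reduces in polynomial time to deciding whether $\Ex\ne\emptyset$ for a rational profile.
\end{proposition}

\begin{proof}
For each constraint \eqref{eq:atom} introduce a new variable $z_s$, and replace the constraint by $z_s\ge\min\{z_q+c,z_r+c\}$ and $z_p\ge z_s$. Let $d$ be the total number of variables; we may assume $d\ge3$. Let $C\ge1$ be an integer bounding all $|c|$, and put $L=dC$.

Choosing one term in every minimum leaves a system of difference constraints. If that system is solvable, it has a solution in $[0,L]^d$. We may therefore add all constraints $z_j\ge z_k-L$. The whole system now has the form
\[
z_j\ge\min_{t\in\{1,2\}}\max_{k\ne j}\,(z_k+b_{jtk}),\qquad b_{jtk}\in\Z,\quad|b_{jtk}|\le L.
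\]
It is solvable if and only if, for some choice $t(j)$, the arc weights $b_{j\,t(j)\,k}$ have no simple cycle of positive sum.

Put $\varepsilon=\frac12(2dL+1)^{-2}$ and $c_{jtk}=1+(2d\,b_{jtk}-1)\varepsilon$. Since $|\ln(1+y)-y|\le y^2$ for $|y|\le\frac12$, we have
\[
|\ln c_{jtk}-(2d\,b_{jtk}-1)\varepsilon|\le\varepsilon/2.
\]
A simple cycle has at most $d$ arcs. Its $c$-product is thus less than $1$ if its $b$-sum is at most $0$, and greater than $1$ if its $b$-sum is at least $1$. Hence \eqref{eq:system} has a positive solution if and only if the given constraints are solvable. Apply Lemma~\ref{lem:real} with $m=B=2$.
\end{proof}

\begin{proposition}\label{prop:np}
Allow one agent, for one pair $j,k$, to prefer $j$ weakly when $x_j\ge f(x_k)$ and to prefer $k$ weakly when $x_j\le f(x_k)$, where $f(s)=\max\{s,2s-\gamma\}$ and $\gamma>0$ is a given rational. Deciding whether $T$ contains an envy-free allocation is then NP-complete, even if all other thresholds lie in $\{\frac14,\frac12,1,2,4\}$.
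\end{proposition}

\begin{proof}
For membership in NP, guess the assignment and the linear piece of $f$, and solve a linear program.

For hardness we reduce from the problem of deciding whether the independence number $\alpha$ of a graph is at least $\kappa$. We may assume that the graph has an edge. Use Lemma~\ref{lem:real} with $m=B=2$ and with $d$ variables: $\xi_0$, one variable $\xi_v$ for each vertex, and one variable $\xi_e$ for each edge. All coefficients are $\frac12$, except that
\[
c_{e,1,u}=c_{e,2,v}=c_{0,1,e}=1\quad\text{for each edge }e=uv,\qquad c_{0,2,k}=4\quad\text{for all }k\neq0.
\]
System \eqref{eq:system} then says that no ratio of two variables exceeds $2$, and that $\xi_0\ge\xi_e\ge\min\{\xi_u,\xi_v\}$ for each edge $e=uv$. The set $\{v:\xi_v>\xi_0\}$ is independent, so $\sum_j\xi_j\le(d+\alpha)\xi_0$. Equality is attained by putting $2$ on a maximum independent set and $1$ elsewhere. The least share of alternative $(0,1)$ on $\Ex$ is therefore $1/(2d+2\alpha)$.

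Now bend the boundary of the leader of block $0$ for $j=(0,1)$ and $k=(0,2)$, with $\gamma=1/(2d+2\kappa)$. Consider an envy-free allocation of the new instance. The holder of a smallest share is neither outside her block nor this leader at $(0,2)$, since both situations require a ratio of $4$. As $f(s)\ge s$, her inequalities again bound all ratios by $2$. So all agents stay in their blocks, and this leader holds $(0,1)$.

The new envy-free allocations are thus the old ones with $x_{(0,1)}=x_{(0,2)}\le\gamma$. They exist if and only if $\alpha\ge\kappa$.
\end{proof}

\begin{theorem}\label{thm:comp}
Consider $n$ agents with rational reciprocal $n\times n$ matrices in the incentive model.
\begin{enumerate}[label=(\roman*)]
\item Whether $\Sp\neq\emptyset$ can be decided, and a point of $\Sp$ found, in polynomial time.
\item If the thresholds belong to a fixed finite set, whether $\Ex\ne\emptyset$ can be decided, and the maximin allocation found, in polynomial time.
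\item In general, both tasks in \textup{(ii)} reduce in polynomial time to one sup-norm contraction problem. Deciding whether $\Ex\neq\emptyset$ lies in $\mathrm{NP}\cap\mathrm{coNP}$ and is at least as hard as deciding mean-payoff games.
\item If one boundary may be bent as in Proposition~\ref{prop:np}, deciding existence is NP-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
In view of Propositions~\ref{prop:ascending} and~\ref{prop:strict}--\ref{prop:np}, only membership in $\mathrm{NP}\cap\mathrm{coNP}$ remains. A supporting assignment certifies that $\Ex\ne\emptyset$. By Theorem~\ref{thm:main}, a deadlock certifies that $\Ex=\emptyset$. Being a deadlock depends only on the signs of the rational linear forms $x_j-\lam{i}{jk}x_k$, so a deadlock can be chosen rational and of polynomial size. By Hall's theorem, it is verified by checking that, whichever alternative is removed, the decided agents can receive distinct favourites.
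\end{proof}

\begin{remark}
Granting the polynomial-time algorithm for sup-norm contractions reported in \cite{Lp}, statement (iii) extends (ii) to all rational thresholds. We have not checked that algorithm, and for this reason (iii) is stated as a reduction.
\end{remark}

\subsection{Worked examples}

\begin{example}[One allocation decides existence]\label{ex:three}
Take agents 2 and 3 from the incentive example of \cite{CMPR}. They are consistent, with $\lam{i}{jk}=w^i_j/w^i_k$ for $w^2=(5,2,1)$ and $w^3=(2,1,1)$ on the alternatives $A,B,C$. Let agent 1 have an arbitrary reciprocal matrix.

At $x^\circ=(4/7,2/7,1/7)$ we have $D_2=\{B,C\}$ and $D_3=\{A,B\}$. If agent 1 has a favourite there, the other two can be accommodated, and $x^\circ$ is envy-free. If she has none, $x^\circ$ is a deadlock. Hence $\Ex=\emptyset$ exactly when her comparisons at $x^\circ$ form a strict cycle, that is, when
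\[
\lam{1}{AB}<2,\ \ \lam{1}{BC}<2,\ \ \lam{1}{AC}>4\qquad\text{or}\qquad\lam{1}{AB}>2,\ \ \lam{1}{BC}>2,\ \ \lam{1}{AC}<4.
\]
Both cases occur arbitrarily close to a consistent matrix. A small inconsistency therefore does not guarantee existence.
\end{example}

\begin{example}[A nonconvex region]\label{ex:four}
Take four alternatives $A,B,C,D$ with shares $a,b,c,d$. Agents 2, 3 and 4 are consistent, with $w^2=(1,1,2,2)$, $w^3=(2,2,1,2)$ and $w^4=(2,2,2,1)$. Agent 1 has $\lam{1}{AD}=\lam{1}{BC}=1/2$, and threshold $1$ on the other four pairs.

For $\pi=ABCD$, every factor of $\Phi(\pi,\sigma)$ is at most $1$, and moving agent 3 or 4 contributes $1/2$. By Proposition~\ref{prop:Phi}, only $ABCD$ and $BACD$ can support envy-free allocations. Scaling so that $a=1$, their regions together form the set
\[
b=1,\qquad \tfrac12\le c,\ d,\ c/d\le2,\qquad\min\{c,d\}\le1.
\]
The vectors $(1,1,1,2)$ and $(1,1,2,1)$ are envy-free, and so is their minimum. Their maximum and their midpoint are not. At the midpoint, agent 1 has the cycle $A\succ D\succ B\succ C\succ A$.
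\end{example}

\subsection{Summary of the comparison}
Table~\ref{tab:comparison} records what changes when consistency is dropped.

\begin{table}[ht]
\centering\small
\begin{tabular}{>{\raggedright\arraybackslash}p{3.2cm}>{\raggedright\arraybackslash}p{4.6cm}>{\raggedright\arraybackslash}p{6.2cm}}
\toprule
 & Three consistent agents \cite{CMPR} & $n$ agents, arbitrary reciprocal matrices\\
\midrule
Weak existence & Always & Exactly when there is no deadlock\\
Strict existence & The score has a unique minimizer & Some agent has a strict favourite at each allocation\\
Supporting assignments & Minimizers of the score & Those with $\Phi(\pi,\sigma)\le1$ for all $\sigma$\\
Region under ties & Segment or point & Any tropical polytope, up to repeated coordinates\\
Computation & Six scores & Polynomial on a fixed scale; one contraction problem in general\\
\bottomrule
\end{tabular}
\caption{The consistent and the general model, in the incentive interpretation. The last row assumes rational thresholds.}
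\label{tab:comparison}
\end{table}

\section{Conclusions and future lines}\label{sec:concl}

The usual hypothesis that every agent has a best alternative everywhere can be weakened considerably. For closed preferences that reject zero shares, it is enough that at each allocation some nonempty group of decided agents has no more favourites than members. For reciprocal matrices this condition is also necessary. In that model the nonempty solution regions are the tropical polytopes, and they can be searched without first repairing the judgments.

Three questions remain. First, our algorithms read all $n^2(n-1)/2$ thresholds, whereas a given allocation can be verified with $n(n-1)$ comparisons. We do not know whether nearly quadratic elicitation suffices in the strict case. Second, Theorem~\ref{thm:general} covers curved boundaries but its converse has been proved only for constant thresholds, and it would be useful to identify other classes for which the deadlock criterion is exact. Third, the criterion gives a way to study the probability of existence when consistent judgments are perturbed by random errors, and hence to determine how much inconsistency a group of $n$ agents can typically tolerate.

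\end{document}
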